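# One population suffices for disorder-induced oscillations in mean-field neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disorder in the synaptic weights can make coupled excitatory and inhibitory populations oscillate. We ask whether a single population of firing-rate neurons, with neither delay nor adaptation, can do the same in the mean-field limit. It can, and the two usual kinds of disorder act very differently. With stochastic synaptic noise, oscillations occur for suitable inhibitory couplings and never for excitatory ones. With quenched weights, a Hopf bifurcation from a fixed point below the chaos threshold requires excitation, and it yields an attracting cycle for a suitable two-step sigmoid. Our main result is that a quenched inhibitory population has another route. For the error-function and logistic sigmoids, in a regime of low rate and weak chaos, the stationary chaotic state itself undergoes a Hopf bifurcation. The bifurcating solutions are periodic in law, although the neurons are not phase-locked. Their stability is left open.

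---

Synaptic efficacies differ from one connection to the next and from one moment to the next. Hermann and Touboul [1] compared two idealizations of this variability:

(i) *quenched heterogeneity*, in which the weights are drawn once and then kept fixed;

(ii) *stochastic synaptic noise*, in which they fluctuate as white noise.

In a two-population network, both led from a stationary to a periodic regime. The authors attributed the rhythm to nonlinearity combined with a negative feedback loop, supplied by the second population or by an adaptation variable. They read periodicity in law as phase-locking, and asked why the two kinds of disorder behave so similarly. Single populations, on the other hand, are the classical setting of the transition to chaos [2–5], and their chaotic phase is usually analyzed under the assumption of stationary statistics.

In this Letter, we remove the second population. Without disorder, the mean-field dynamics is then a scalar equation and cannot oscillate. We show that either kind of disorder restores periodic solutions, and that the similarity between the two breaks down. We treat synaptic noise first, then quenched networks near a fixed point, and finally quenched networks in the chaotic phase.

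The membrane potentials obey
$$\dot V^i_t=-V^i_t+\sum_{j=1}^N J_{ij}S(V^j_t)+I ,$$
with constant input $I$. A *sigmoid* is a smooth function $S>0$, bounded together with each of its derivatives, with $S'>0$ and $S(-\infty)=0$. In case (i), the $J_{ij}$ are independent Gaussian variables with mean $\bar J/N$ and variance $\sigma^2/N$. In case (ii), $J_{ij}=(\bar J+\sigma\dot W^i_t)/N$. We take $\sigma>0$, and call the population excitatory if $\bar J>0$ and inhibitory if $\bar J<0$. All our statements concern the mean-field equations given in [1]; see [6,7] for convergence theorems in the presence of additive noise.

Let $Z$ be a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$ (the error-function sigmoid). Set
$$f(\mu,v)=\mathbb E\,S(\mu+\sqrt vZ),\qquad q(\mu,v)=\mathbb E\,S(\mu+\sqrt vZ)^2 .$$
Subscripts $\mu,v$ denote partial derivatives. For synaptic noise, the mean and variance satisfy
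$$\dot\mu=-\mu+I+\bar Jf,\qquad \dot v=-2v+\sigma^2f^2. \tag{1}$$

**Theorem 1.** *Let $S$ be any sigmoid.*

*(a) If $\bar J\ge0$, every solution of (1) converges to an equilibrium.*

*(b) Fix $I$, and let $\bar J=-2L$ and $\sigma=\sqrt2L$ with $L$ large. Then (1) has one equilibrium, and every other solution converges to a nonconstant periodic orbit.*

*Proof.* Forward orbits are bounded, and $v$ is eventually bounded away from zero.

(a) Put $y=\sqrt{2v}/\sigma$, $p=f-y$ and $u=I+\bar Jy-\mu$. Then $\dot y=(1+f/y)p$ and $\dot\mu=u+\bar Jp$, so
$$\dot u=-u+\bar J(f/y)\,p,\qquad \dot p=f_\mu u+k(t)\,p$$
for some continuous $k$. The off-diagonal coefficients are nonnegative, so the quadrants $\{u,p\ge0\}$ and $\{u,p\le0\}$ are forward invariant. Hence $p$, if it ever vanishes, does not change sign afterwards. Thus $y$ is eventually monotone and $\dot y$ is integrable. Since $|(f/y)p|\le|\dot y|$, we get $u\to0$, and both $v$ and $\mu$ converge.

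(b) The equilibria are $(\mu,v)=(I-2r,r^2)$ with $r/g(r)=L$, where $g(r)=\mathbb E\,S(I+r(Z-2))$. As $r\to\infty$, dominated convergence gives $g\to S(\infty)\Phi(-2)$, while
$$rf_\mu=\mathbb E[ZS]\quad\text{and}\quad r^2f_v=\tfrac12\mathbb E[(Z^2-1)S]$$
both tend to $S(\infty)\varphi(2)$. Hence $\inf g>0$ and $rg'=2r^2f_v-2rf_\mu\to0$. For large $L$ the root $r$ is therefore large and unique. The trace and determinant of the Jacobian there satisfy
$$-3-\frac{2rf_\mu}{f}+\frac{4r^2f_v}{f}\to\frac{2\varphi(2)}{\Phi(-2)}-3>1,\qquad 2+\frac{4rf_\mu}{f}-\frac{4r^2f_v}{f}\to2 .$$
The equilibrium is a source, and the Poincaré–Bendixson theorem concludes. ∎

For quenched weights the variance has no closed equation. A *state* is a Gaussian process $(V_t)_{t\in\mathbb R}$ whose mean and covariance are bounded, continuous, and satisfy
$$\mu(t)=\int_{-\infty}^te^{t'-t}\big(I+\bar J\,\mathbb ES(V_{t'})\big)dt',\qquad C=\sigma^2\mathcal R\,\mathbb E[S(V_\cdot)S(V_\cdot)], \tag{2}$$
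where
$$\mathcal Rc(t,s)=\int_{-\infty}^t\int_{-\infty}^se^{t'-t+s'-s}c(t',s')\,ds'dt' .$$
A stationary state is *frozen* if $C$ is constant. It is *chaotic*, in the mean-field sense of [2], if $C(t+\tau,t)$ tends to a limit smaller than $C(t,t)$ as $\tau\to\infty$. For a frozen state we put $\rho^2=\sigma^2\mathbb ES'(V)^2$. The chaos threshold is $\rho=1$ [2,3].

We linearize with Price's formula: for a Gaussian pair, the derivatives of $\mathbb E[F(V)G(V')]$ in the mean of $V$, the variance of $V$ and the covariance are $\mathbb E[F'G]$, $\frac12\mathbb E[F''G]$ and $\mathbb E[F'G']$. In a stationary state, write $\langle FG\rangle(\tau)=\mathbb E[F(V_0)G(V_\tau)]$. Consider perturbations $me^{\lambda t}$ of the mean and $e^{\lambda(t+s)/2}g(t-s)$ of the covariance, with $g$ even. On these, $\mathcal R$ acts as $G_p=(p^2-\partial^2)^{-1}$, the convolution with $e^{-p|\tau|}/2p$, where $p=1+\lambda/2$. The linearized equations are
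$$\begin{aligned}m&=\bar J\big(f_\mu m+f_vg(0)\big)/(1+\lambda),\\ g&=\sigma^2G_p\Big[\langle S'S'\rangle g+\cosh\tfrac{\lambda\tau}2\,\big(2\langle SS'\rangle m+\langle SS''\rangle g(0)\big)\Big].\end{aligned}\tag{3}$$
We call $\lambda$ a *root* if $\operatorname{Re}\lambda\ge0$ and (3) has a nonzero solution with $b=e^{-\lambda|\tau|/2}g$ bounded and continuous. A state without roots is *spectrally stable*.

To speak of attraction, we realize (2) as a flow by replacing the random matrix with an operator, an idea used for wide artificial networks [8]. Let $H$ be a separable infinite-dimensional Hilbert space of centered Gaussian variables that generates the probability space. Let $U:L^2\to H$ be a linear isometry. On $\mathbb R\times H$, consider
$$\dot\mu=-\mu+I+\bar J\,\mathbb ES(\mu+X),\qquad\dot X=-X+\sigma\,U S(\mu+X). \tag{4}$$
This vector field is smooth, because all finite $L^p$ norms are equivalent on $H$. By variation of constants, every solution bounded on $\mathbb R$ gives a state $V=\mu+X$.

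**Theorem 2.** *(a) For any sigmoid and $\bar J\le0$, a frozen state with $\rho<1$ can only have real roots.*

*(b) There are a sigmoid, parameters $\bar J>0,\sigma,I$, and an isometry $U$ for which (4) has a locally attracting periodic orbit with nonconstant mean and variance. In the corresponding state, every neuron is periodic.*

*Proof.* (a) Here $\sigma^2\langle S'S'\rangle=\rho^2<1$, and $G_p$ has norm at most one for the supremum norm of $b$. Moreover $G_p\cosh\frac{\lambda\tau}2=(1+\lambda)^{-1}\cosh\frac{\lambda\tau}2$. So (3) forces $g=g(0)\cosh\frac{\lambda\tau}2$, and $1+\lambda$ is an eigenvalue of
$$M=\begin{pmatrix}\bar Jf_\mu&\bar Jf_v\\ \sigma^2q_\mu&\sigma^2q_v\end{pmatrix}.$$
This mean–variance reduction goes back to [3]. The additional observation is that
$$\sqrt v\,(f_\mu q_v-f_vq_\mu)=\mathbb E[S']\,\mathbb E[ZSS']-\mathbb E[ZS']\,\mathbb E[SS']>0,$$
because two increasing functions of $Z$ are positively correlated under the law weighted by $S'$. Thus $\det M\le0$, and the eigenvalues are real.

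(b) We first find a sigmoid and a point $(\mu,v)$ such that, with $\bar J=1/f_\mu$ and $\sigma^2=v/q$,
$$f_v=0,\quad vq_v=q,\quad\rho<1,\quad f_{vv}<0,\quad\sigma^2q_{vv}+\bar Jf_{\mu v}>0. \tag{5}$$
The sigmoid $S_0(x)=1-\exp(-e^x)$ has $S_0''(0)=0$ and $S_0'''(0)=S_0''''(0)=-1/e$. Fix a small $v>0$. For unknowns $\mu$ and $T>0$, try
$$S(x)=S_0(x)+\vartheta e^{kx},\qquad \vartheta=\sqrt T\,k^{-1}e^{-k\mu-k^2v}.$$
As $k\to\infty$, all terms linear in $\vartheta$ in the Gaussian integrals of (5) vanish, since they carry a factor $e^{-k^2v/2}$. The quadratic terms contribute $T/k^2$, $2T$, $4k^2T$ and $T$ to $q$, $q_v$, $q_{vv}$ and $\mathbb ES'^2$ respectively. The two equalities in (5) tend to
$$\mathbb ES_0''=0,\qquad v\,(\partial_v\mathbb ES_0^2+2T)=\mathbb ES_0^2 .$$
This system has a nondegenerate solution with $\mu$ near $0$ and $T>0$, which persists for large $k$. There $\rho^2\to\frac12+O(v)$, $f_{vv}\to\frac14\mathbb ES_0''''<0$ and $q_{vv}\to+\infty$, so (5) holds. It persists again when $e^{kx}$ is replaced by $e^{kx}/(1+\varsigma e^{kx})$ with $\varsigma>0$ small. This makes $S$ a sigmoid.

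Take $I=\mu-\bar Jf$, $Z\in H$, and $U$ with $US(\mu+\sqrt vZ)=\sqrt q\,Z$. Then $(\mu,\sqrt vZ)$ is an equilibrium of (4). Along any solution, with $v=\|X\|^2$, the identity $\|\dot X+X\|^2=\sigma^2q$ gives
$$\dot\mu=F_1:=-\mu+I+\bar Jf,\qquad\dot v+\|\dot X\|^2=F_2:=-v+\sigma^2q. \tag{6}$$
If $Y\in H$ is orthogonal to $Z$, it is independent of $Z$. Hence $\sigma U[S'(V)Y]$ is orthogonal to $Z$ and has norm $\rho\|Y\|$. The linearization thus preserves $\{0\}\times Z^\perp$, with spectrum there in $|\lambda+1|\le\rho$. On the quotient it acts as $M-1$, which is nilpotent and nonzero.

There is therefore a locally attracting two-dimensional center manifold [9], depending smoothly on the parameters, with coordinates $(\mu,v)$. On it, $\|\dot X\|^2$ is a quadratic form in $(\dot\mu,\dot v)$. By (6), the reduced field is $(F_1,\,F_2+O(F_1^2+F_2^2))$.

We use the Bogdanov–Takens theorem [10, §8.4]. Suppose that a planar family reads, at one parameter value,
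$$\dot y_1=y_2+\tfrac12a_{20}y_1^2+\cdots,\qquad \dot y_2=\tfrac12b_{20}y_1^2+b_{11}y_1y_2+\cdots,$$
the dots standing for the other terms of order at least two. Suppose that $b_{20}(a_{20}+b_{11})<0$, and that the map from the state and two parameters to (field, trace, determinant) is regular there. Then a curve of supercritical Hopf bifurcations issues from that point.

Let $y_1$ be the deviation of $v$, and let $y_2$ be $\sigma^2q_\mu$ times that of $\mu$. At second order, the correction $O(F_1^2+F_2^2)$ contributes only a multiple of $y_2^2$. So
$$a_{20}=\sigma^2q_{vv},\qquad b_{11}=\bar Jf_{\mu v},\qquad b_{20}=\sigma^2q_\mu\bar Jf_{vv},$$
and (5) gives the required sign. The correction does not affect regularity either. The Jacobian of $(\det,F_2,\operatorname{tr},F_1)$ in $(v,\sigma,\bar J,I)$ is triangular with nonzero diagonal, and the derivatives of this map in $\mu$ and $v$ are independent. A generic two-parameter slice is thus regular. The small stable cycles given by the theorem prove (b). ∎

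Near a fixed point, the two kinds of disorder therefore require opposite signs of $\bar J$. One might conclude that a quenched inhibitory population has no periodic states. We now show that it has some once it is chaotic. We assume:

**(T)** $S''/S'$ is strictly decreasing. Moreover, there are $x_n\in\mathbb R$ and $a_n>0$ such that $S_n(z)=S(x_n+a_nz)/S(x_n)$ and its first three derivatives converge locally uniformly to $e^z$, with a common bound $Ke^{K|z|}$.

This holds for $\Phi$ with $x_n=-n$ and $a_n=1/n$, since then $S_n'(z)=c_ne^{z-z^2/2n^2}$ with $c_n\to1$. It holds for $1/(1+e^{-x})$ with $x_n=-n$ and $a_n=1$.

**Theorem 3.** *Let $S$ be a sigmoid satisfying (T). There are $\sigma>0$, $\bar J_H<0$, $\omega_H>0$ and a stationary chaotic state $(\mu_0,C_0)$, of mean rate $f_0$, which solves (2) for every $\bar J$ when $I=\mu_0-\bar Jf_0$. Along this line of parameters, the following hold.*

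*(a) For $\bar J$ slightly below $\bar J_H$, the state is spectrally stable. At $\bar J_H$, its roots are exactly $\pm i\omega_H$. Slightly above, it has two nonreal roots with positive real part.*

*(b) For each small $r>0$, there is a state with coupling $\bar J_r$ that is $T_r$-periodic in law, and whose mean, variance and mean rate are nonconstant. As $r\to0$, we have $\bar J_r\to\bar J_H$, $T_r\to2\pi/\omega_H$ and $(\mu,C)\to(\mu_0,C_0)$ uniformly.*

*(c) In these states, $C(t+lT_r,t)$ converges, as the integer $l\to\infty$, to a limit strictly smaller than $C(t,t)$. In particular, almost surely a neuron is not locked to any multiple of the period.*

*Proof.* An affine change of $V$ and a positive rescaling of $\bar J$ and $\sigma$ replace $S$ by $S_n$. We do so and take $\mu_0=0$. In Steps 1 and 3, limits are as $n\to\infty$.

*Step 1: the chaotic state.* For $v\in[\frac12,2]$ and $V=\sqrt vZ$, set
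$$\theta=\frac{\mathbb ES''}{\mathbb ES'},\qquad\varepsilon=\frac{\theta\,\mathbb E[SS']-\mathbb E[SS'']}{5\,\mathbb ES^2}.$$
Under the law weighted by $S'$, the functions $S$ and $S''/S'$ are negatively correlated, so $\varepsilon>0$. By (T), $\theta\to1$ and $\varepsilon\to0$ uniformly in $v$.

Let $Q(c)=\mathbb E[S(V)S(V')]$ for a centered Gaussian pair with variances $v$ and covariance $c$. Then $Q,Q',Q''\to e^{v+c}$. Define
$$c_\infty=v-12\varepsilon,\qquad \sigma^2=c_\infty/Q(c_\infty),\qquad \alpha=\sigma^2Q'(c_\infty),$$
$$h(w)=\frac{\sigma^2}{12\varepsilon^2}\Big[Q(c_\infty+12\varepsilon w)-Q(c_\infty)-12\varepsilon w\,Q'(c_\infty)\Big],\qquad\kappa=2\int_0^1h .$$
Uniformly in $v$, we have $\alpha\to v$ and $h\to6vw^2$ in $C^2[-1,1]$. By the intermediate value theorem, we may fix $v=v_n\to1$ so that $\alpha=1-\varepsilon\kappa$. Then $\kappa\to4$.

Put $\gamma=\sqrt\varepsilon$ and $C_0(\tau)=c_\infty+12\varepsilon\,w(\gamma\tau)$. The stationary equations $C_0-C_0''=\sigma^2Q(C_0)$ and $C_0(0)=v$ become
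$$\kappa w-w''=h(w),\qquad w(0)=1. \tag{7}$$
We need a positive definite solution vanishing at infinity, and use a normalized iteration in the manner of Petviashvili [11]. Extend $h$ quadratically beyond $\pm1$. On even continuous functions vanishing at infinity, let
$$\mathcal M(w)=G_{\sqrt\kappa}h(w)\big/\big(G_{\sqrt\kappa}h(w)\big)(0).$$
Near $\operatorname{sech}^2$, these maps converge in $C^1$ to a map fixing $\operatorname{sech}^2$. Its derivative there is the compact symmetrizable operator $G_2\,12\operatorname{sech}^2$, followed by a projection along $\operatorname{sech}^2$.

The Pöschl–Teller operator $-\partial^2-l(l+1)\operatorname{sech}^2$ has simple eigenvalues $-(l-i)^2$, for integers $0\le i<l$, with parity $(-1)^i$. So the even eigenvalues of $G_2\,12\operatorname{sech}^2$ are $12/(l(l+1))$ for $l=2,4,6,\dots$. The first belongs to $\operatorname{sech}^2$ and is removed by the projection, leaving spectral radius $3/5$. For large $n$, $\mathcal M$ is therefore a contraction of a small ball in an equivalent norm. Its iterates from $\operatorname{sech}^2$ converge to a fixed point $w$, and $w\to\operatorname{sech}^2$ uniformly.

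By Mehler's expansion, $Q$, and hence $h$ on $[-1,1]$, is a power series with nonnegative coefficients. Since $\operatorname{sech}^2$ is positive definite, Schur's product theorem shows that all the iterates, and $w$, are positive definite. Finally, $\kappa w-w''=\vartheta h(w)$ for a constant $\vartheta$. Multiplying by $w'$ and integrating over $(0,\infty)$ gives $\kappa/2=\vartheta\int_0^1h$, so $\vartheta=1$.

Thus $(0,C_0)$ is a chaotic state for every $\bar J$, with $I=-\bar Jf_0$. As $0$ is a saddle of (7), $w$ and its derivatives are $O(e^{-\sqrt\kappa|x|})$.

*Step 2: a solvable eigenvalue problem.* We shall see that (3) reduces in the limit to
$$-g''+(4+\Lambda-12\operatorname{sech}^2x)\,g+\delta\,g(0)=c, \tag{8}$$
where $g=o(e^{|x|})$ is even, $c$ is a constant and $\operatorname{Re}\Lambda\ge-1$. With $k=\sqrt{4+\Lambda}$ and $y=\tanh x$, the function
$$\psi=e^{-kx}\big(15y^3+15ky^2+(6k^2-9)y+k^3-4k\big)$$
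solves $\psi''=(k^2-12\operatorname{sech}^2x)\psi$, and $-\psi'(0)=(\Lambda+3)(\Lambda-5)$. Integrating (8) against $\psi$ on $(0,\infty)$ gives
$$D_\delta(\Lambda)\,g(0)=c\,\Psi(\Lambda),\qquad D_\delta=(\Lambda+3)(\Lambda-5)+\delta\Psi,\qquad\Psi=\int_0^\infty\psi. \tag{9}$$
If $c=0$ and $D_\delta(\Lambda)\ne0$, then $g(0)=g'(0)=0$, so $g=0$.

The integrals $I_l=\int_0^\infty e^{-kx}y^l\,dx$ satisfy $I_0=1/k$ and $kI_l=l(I_{l-1}-I_{l+1})$ for $l\ge1$. This yields $\Psi=\frac{15}2+\Lambda-\frac32\Lambda I_1$. Moreover $I_1=(G_k\operatorname{sech}^2)(0)$, and $\operatorname{sech}^2$ is the Fourier transform of a probability measure. So, for some probability measure $\nu$ on $[4,\infty)$,
$$\Psi(\Lambda)=\frac{15}2+\Lambda-\frac32\int\frac{\Lambda}{\Lambda+\xi}\,\nu(d\xi).$$
On the imaginary axis,
$$D_\delta(i\omega)=\delta\Psi_1-15-\omega^2+i\omega\,(\delta\Psi_2-2),$$
$$\Psi_1=\frac{15}2-\frac32\int\frac{\omega^2\,\nu(d\xi)}{\xi^2+\omega^2},\qquad\Psi_2=1-\frac32\int\frac{\xi\,\nu(d\xi)}{\xi^2+\omega^2}.$$
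For $\omega\ge0$, the function $(15+\omega^2)/\Psi_1$ increases from $2$ to $\infty$, while $2/\Psi_2$ decreases within $(2,\frac{16}5]$. They meet at a single point $\omega_*>0$, with common value $\delta_*\in(2,\frac{16}5]$.

For $\delta>\delta_*$, the curve $D_\delta(i\omega)$, $\omega\ge0$, starts on the positive real axis and crosses the imaginary axis exactly once, above the origin. Since $D_\delta\sim\Lambda^2$ at infinity, the argument principle shows that $D_\delta$ has no zero with $\operatorname{Re}\Lambda\ge0$. By Hurwitz's theorem, the only such zeros of $D_{\delta_*}$ are $\pm i\omega_*$.

At $(\omega_*,\delta_*)$ we have $\partial_\omega\operatorname{Re}D<0$, while $\partial_\delta\operatorname{Re}D$, $\partial_\omega\operatorname{Im}D$ and $\partial_\delta\operatorname{Im}D$ are positive. The Jacobian of $(\omega,\delta)\mapsto D_\delta(i\omega)$ is therefore nonzero. This means that the two zeros are simple and cross the axis transversally.

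*Step 3: linear response and proof of (a).* Parametrize the coupling by
$$j:=-\bar Jf_\mu=\frac1{\varepsilon(5-\delta)},\qquad 2\le\delta\le4,$$
and add an input $\eta e^{\lambda t}$ to $I$. We let $b=e^{-\lambda|\tau|/2}g$ range over the space $B$ of even continuous functions with $b/\cosh\gamma\tau\to0$ at infinity, normed by $\sup|b|/\cosh\gamma\tau$.

Put $u=m+\theta g(0)/2$, so that $f_\mu u$ is the perturbation of the mean rate. We have $\sigma^2\langle S'S'\rangle=\alpha+\varepsilon h'(w)$. Also $(1-\alpha G_p)^{-1}G_p=G_\beta$, with $\beta=\sqrt{p^2-\alpha}$; the boundedness of $G_\beta$ is checked below. System (3) becomes
$$\begin{aligned}(1+\lambda+j)u&=\eta+\tfrac\theta2(1+\lambda)g(0),\\ g&=G_\beta\Big[\varepsilon h'(w)g+\cosh\tfrac{\lambda\tau}2\,\big(Pu-Wg(0)\big)\Big],\end{aligned}\tag{10}$$
where $P=2\sigma^2\langle SS'\rangle$ and $W=\sigma^2(\theta\langle SS'\rangle-\langle SS''\rangle)$.

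Uniformly in $\tau$, $P\to2$ and $W/\varepsilon\to5$. Indeed, $W(0)=5\varepsilon\sigma^2\mathbb ES^2$ with $\sigma^2\mathbb ES^2\to1$. The derivative of $W$ in the covariance is $\sigma^2(\theta\langle S'S''\rangle-\langle S'S'''\rangle)\to0$, and $C_0$ varies by $O(\varepsilon)$.

Let $\operatorname{Re}\lambda\ge0$ and $d=\beta-\lambda/2$. The quantity $1-d=p-\beta$ is a series in $1/p$ with nonnegative coefficients, and $|p|\ge1$. Hence $|1-d|\le1-\sqrt{\varepsilon\kappa}$, so $\operatorname{Re}d\ge\frac32\gamma$ and
$$\|G_\beta\|\le\frac1{|\beta|(\operatorname{Re}d-\gamma)}\le\frac3{|\beta|\operatorname{Re}d}.$$
Suppose also that $|\lambda|\ge\varepsilon\kappa$ and, by symmetry, $\operatorname{Im}\lambda\ge0$. With $\zeta=\lambda+\varepsilon\kappa$, we have $\beta^2=\zeta+\lambda^2/4$ and $d=\zeta/(\beta+\lambda/2)$. Now
$$0\le\arg\lambda-\arg\zeta\le\tfrac\pi4,\qquad\tfrac12\arg\zeta\le\arg(\beta+\lambda/2)\le\arg\lambda ,$$
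so $|\arg d|\le\pi/4$. Since $|\beta|^2=|p-\sqrt\alpha|\,|p+\sqrt\alpha|\ge|\lambda|^2/4$, we obtain $\|G_\beta\|\le9/|\lambda|$.

After eliminating $u$, the operator acting on $g$ on the right of (10) thus has norm at most $K\varepsilon(1+|\lambda|)/|\lambda|$. For a large constant $R$ and all large $n$, the system is therefore invertible whenever $|\lambda|\ge R\varepsilon$.

In the remaining region, put $\lambda=\varepsilon\Lambda$ and $x=\gamma\tau$, so that $B$ no longer depends on $n$. As an operator on $b$, $\varepsilon G_\beta$ tends in norm to $G_{\sqrt{4+\Lambda}}$. Also $e^{-\lambda|\tau|/2}\cosh\frac{\lambda\tau}2\to1$ in $B$. The equation for $g$ therefore converges in norm to the integral form of (8), with $c=2(5-\delta)\eta$. All terms are holomorphic in $\Lambda$, and the convergence is uniform for $\operatorname{Re}\Lambda\ge-1$, $|\Lambda|\le2R$.

The limit operator is the identity plus a compact operator. For $\delta=4$, Step 2 shows that it is injective, hence invertible, near the closed half-disc $\{\operatorname{Re}\Lambda\ge0,\ |\Lambda|\le R\}$. Consequently, at the *reference coupling* $j=1/\varepsilon$, the system is invertible for all $\operatorname{Re}\lambda\ge0$. Let $\chi(\lambda)$ be the value of $u$ for $\eta=1$. By (9),
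$$g(0)\to2\Psi/D_4,\qquad\chi(\varepsilon\Lambda)/\varepsilon\to1+\Psi/D_4. \tag{11}$$

The homogeneous system at another $j$ is the reference system with $\eta=(1/\varepsilon-j)u$. Its solutions have bounded $b$, by (10), because $h'(w)b$ is bounded. So the roots are exactly the zeros in $\operatorname{Re}\lambda\ge0$ of
$$\mathcal D(\lambda,j)=1+(j-1/\varepsilon)\chi(\lambda),\qquad\text{and}\qquad\mathcal D(\varepsilon\Lambda,j)\to\frac{D_\delta(\Lambda)}{(5-\delta)D_4(\Lambda)} .$$
The convergence holds with derivatives in $\Lambda$ and $\delta$. Step 2, Hurwitz's theorem and the implicit function theorem now give (a), with $\omega_H\sim\varepsilon\omega_*$ and $\varepsilon j_H\to1/(5-\delta_*)$.

They also show that $(\omega,j)\mapsto\mathcal D(i\omega,j)$ has nonzero Jacobian at $(\omega_H,j_H)$. In the critical mode, $u$, $g(0)$ and $m$ are all nonzero, by (11) and $\Psi_1>0$. We fix a large $n$ from now on.

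*Step 4: nonlinear response.* We show that every small bounded continuous input $\eta(t)$ produces a state at the reference coupling. This includes checking that the kernel obtained is a covariance.

The expectations in (2) are functions of means and covariance matrices, with bounded derivatives of all orders. Extend them to arbitrary real arguments with the same property [12], keeping the symmetry between the two times. Then (2) reads $z=\mathcal F(z,\eta)$, with $\mathcal F$ smooth on the space $\mathcal X$ of bounded continuous pairs $z=(\mu,C)$ with $C$ symmetric. Let $\mathcal K$ be its derivative in $z$ at $z_0=(0,C_0)$.

We claim that $1-\mathcal K$ has a bounded inverse on $\mathcal X$, and that this inverse is *causal*: it preserves vanishing on $\{t,s\le t_0\}$.

View a perturbation $(m,c)$ as the path $t\mapsto\big(m(t),c(t,t-|\cdot|)\big)$. This embeds $\mathcal X$ in the space $\mathcal Y$ of bounded continuous paths in $\mathbb C\times B$. There, $\mathcal K$ is bounded, causal and translation invariant. Its symbol $\mathcal K(\lambda)$, the right side of (3), is holomorphic and $O(1/|\lambda|)$ on $\operatorname{Re}\lambda>-\gamma/2$. By Step 3, $1-\mathcal K(\lambda)$ is invertible on $\operatorname{Re}\lambda\ge0$, hence on a slightly larger half-plane.

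On that half-plane, $\mathcal K(\lambda)^2(1-\mathcal K(\lambda))^{-1}$ is holomorphic and $O(|\lambda|^{-2})$. It is therefore the Laplace transform of an exponentially decaying operator kernel $\Gamma$ on $[0,\infty)$. The causal operator $1+\mathcal K+\Gamma*$ inverts $1-\mathcal K$ on trigonometric polynomials, and hence on $\mathcal Y$ by bounded, locally uniform approximation.

If the data lie in $\mathcal X$, the decay of $h'(w)$ shows that the solution satisfies $c=\alpha\mathcal Rc+(\text{a bounded term})$. Now $\alpha\mathcal R$ has norm at most $\alpha$ in the supremum norm, and at most $\alpha/(1-\gamma^2)<1$ in the weighted norm. So $c$ is bounded in terms of the data, which proves the claim.

The contraction principle gives, for small $\eta$, a unique solution $z[\eta]$ in a small closed ball around $z_0$. It is smooth in $\eta$ and commutes with time shifts.

Suppose first that $\eta$ vanishes before some time $t_0$. By causality, $z[\eta]=z_0$ on $\{t,s\le t_0\}$. Beyond $t_0$ the equation is of Volterra type with a globally Lipschitz nonlinearity, so $z[\eta]$ is the locally uniform limit of the Picard iterates started at $z_0$. Each iterate has a positive semidefinite kernel, because $C_0$ does and the right side of (2) preserves this property. Hence $z[\eta]$ is a state.

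For general $\eta$, cut it off continuously before time $t_0$ and let $t_0\to-\infty$. The resulting states are bounded and equi-Lipschitz. A subsequence converges locally uniformly to a solution in the same ball with input $\eta$, which must be $z[\eta]$. So $z[\eta]$ is again a state.

*Step 5: proof of (b).* Let $\mathcal U[\eta](t)=(\mathbb ES(V_t)-f_0)/f_\mu$ in the state $z[\eta]$. This state solves the *unforced* equation with coupling $j$ exactly when
$$\eta+(j-1/\varepsilon)\,\mathcal U[\eta]=0. \tag{12}$$
Rescale both time variables by $\omega$, and seek $\eta$ continuous and $2\pi$-periodic. The rescaled exponential kernels are smooth in $\omega$ in $L^1$. The function $C_0(\cdot/\omega)$ is smooth in $\omega$ in the supremum norm, by the decay of the derivatives of $w$. So (12) is smooth in $(\eta,\omega,j)$.

Its linear part at $\eta=0$ is the identity plus a compact operator, since responses are Lipschitz in time. It multiplies $e^{ilt}$ by $\mathcal D(il\omega,j)$, which at $(\omega_H,j_H)$ vanishes only for $l=\pm1$. Prescribe the first harmonic of $\eta$ to be $r\cos t$, and solve for the remaining part by the implicit function theorem. What is left is one smooth complex equation,
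$$r\,\big[\mathcal D(i\omega,j)+O(r)\big]=0 .$$
By the nonzero Jacobian in Step 3, it has a solution $(\omega_r,j_r)\to(\omega_H,j_H)$. The corresponding state is periodic in law and within $O(r)$ of $z_0$. Since $m$, $g(0)$ and $u$ are nonzero in the critical mode, its mean, variance and rate have nonzero first harmonics.

*Step 6: proof of (c).* Let $\Delta(t,s)=C(t+T_r,s)-C(t,s)$. The variables $V_{t+T_r}$ and $V_t$ have the same law, so Price's formula gives $\Delta=\mathcal R[A\Delta]$. Here $A\ge0$ is bounded, and $A\le\alpha+O(r)+o(1)$ as $|t-s|\to\infty$. For small $r$, therefore, $A\le1-2\varepsilon$ outside a strip $|t-s|\le L$. Iterating
$$|\Delta|\le(1-2\varepsilon)\,\mathcal R|\Delta|+K\,\mathcal R\mathbf 1_{\{|t-s|\le L\}}$$
yields $|\Delta(t,s)|\le K\big(G_{\sqrt{2\varepsilon}}\mathbf 1_{[-L,L]}\big)(t-s)$, which decays exponentially. Hence $C(t+lT_r,t)$ converges. Its limit is $c_\infty+O(r)$, whereas $C(t,t)=c_\infty+12\varepsilon+O(r)$.

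Finally, if the Gaussian variable $V_{t+lT_r}-V_t$ vanished with positive probability for some $l\ge1$, it would vanish almost surely. The covariance would then equal $C(t,t)$ along all multiples of $l$, a contradiction. ∎

A second population is thus not needed for disorder-induced periodic solutions, because the fluctuations generated by the disorder close the feedback loop themselves. Under synaptic noise, the variance does so, and only with inhibition. Near a frozen state with $\rho<1$, it does so only with excitation. Under quenched inhibition, the oscillatory mode of Theorem 3 involves the whole shape of the chaotic autocorrelation. That theorem also shows that periodicity in law does not imply phase-locking, even in a network without dynamical noise.

Periodic laws produced by feedback between moments go back to Scheutzow [13]. One-population oscillations are also known in finite-size moment equations that allow negative rates [14], and in inhibitory spiking networks [15]. In quenched rate networks, rhythms have been obtained from delays [6], periodic forcing [16], several populations [1,17] or adaptation [18]. The work closest to Theorem 3 is that of Kadmon and Sompolinsky [3]. They observed numerically a runaway instability within the chaotic phase of one inhibitory population, and noted the lack of a theory of macroscopic stability for such states. Step 3 provides one in the regime considered here. To our knowledge, an oscillatory instability of this phase has not been reported before. The eigenvalue problem (8) is a relative of those governing oscillating spikes in reaction–diffusion systems [19].

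Some questions remain. We have not determined the direction of the bifurcation in Theorem 3, and do not claim that its periodic states attract. A rough truncation, which is not a proof, suggests that it is subcritical. Whether some sigmoid gives a quenched inhibitory population an attracting rhythm is open, and we have not studied the behavior of finite networks near these states.
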